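# The Cost of Sharing Quantized States in Non-convex Decentralized Optimization: Tight Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Başar proposed a privacy-motivated decentralized algorithm in which agents exchange unbiased quantizations of their states, with error variance proportional to the squared norm of the state. We determine its best convergence rate in the worst case over such quantizers and over smooth, Lipschitz, non-convex objectives with noisy gradients. Among deterministic stepsize schedules with gradient step at most $1/L$, the best weighted mean-square gradient after $T$ iterations is $\Theta(T^{-2/7})$. For errors of bounded variance it is $\Theta(T^{-2/5})$. We also prove a lower bound that does not depend on the update rule. Let two agents have exact gradients and unlimited memory, access their objectives and the quantizer through oracles, and communicate only through their quantized states. No dimension-free guarantee on the squared gradient that holds at all rounds $k$ simultaneously can then be $o(k^{-1/3})$. A protocol for complete graphs attains this rate up to a logarithmic factor.

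## I. Introduction

Decentralized optimization lets a network of sensors, robots or learning machines minimize a sum of local objectives without a coordinator. Messages in such networks are often quantized, to save bandwidth or to hide local data.

One family of methods quantizes differences between successive estimates. These differences shrink, so an error proportional to the input shrinks with them. On non-convex problems, the squared gradient then decays as $T^{-1/2}$ with noisy gradients [2] and as $T^{-1}$ with exact ones [3]. The lower bounds of [4] for compressed communication have the same exponents.

A second family quantizes the state itself. The error then persists, which is what one wants when it is the source of privacy [1], [5]. For errors of bounded variance, methods of this kind have non-convex rates of about $T^{-1/3}$ [6], [7]. Recent work studies iteration budgets for strongly convex problems over noisy links [8] and compressed methods for non-smooth problems [9]. Wang and Başar [1] allowed the variance to grow as $\beta\|x\|^2$ in the non-convex case. We know of no lower bound for this case that reflects the restriction to sharing states.

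This paper shows that the restriction changes the exponent, for two reasons. First, a state is both a decision and a message, as in Witsenhausen's example [10], so an agent that must keep its gradient below $\theta$ may be able to send signals only of size about $\theta$. Second, all points with such a small gradient may lie at distance $1/\theta$ from the origin, where a proportional quantizer is very noisy.

We treat variances $\beta\|x\|^{2a}$ for every $a\in[0,1]$. The setting of [1] is $a=1$. The contributions are as follows.

1) The algorithm of [1] can attain the rate $T^{-2/(5+2a)}$ on any connected graph. For $a=1$ this is $T^{-2/7}$, whereas the stepsize conditions of [1] allow no worst-case rate better than $T^{-1/4}$.

2) With noisy gradients, no deterministic schedule with gradient step at most $1/L$ does better, even for two agents in dimension four.

3) In high dimension, no oracle-based protocol that shares only quantized states can guarantee squared gradients $o(k^{-1/(2+a)})$ at all rounds $k$. A protocol for complete graphs attains this exponent.

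4) The boundedness lemma behind the non-convex theorem of [1] is false. We give a counterexample and a proof of that theorem that avoids it.

The lower bounds are worst-case over the quantizers that the variance condition allows. They are not statements about the particular ternary quantizer of [1], and we make no privacy claims.

The proof of 3) borrows several devices. The randomly rotated chain is adapted from [11], its odd–even split comes from [12], and randomly delaying progress along it comes from [13], [4]. Forcing a long journey to inflate distance-dependent noise was used for gradient noise in [14]. The additional step here is a quantizer whose chance of passing useful information is bounded by the gradient at the transmitted state.

Sec. II formulates the problem. Secs. III and IV give the upper and lower bounds for the algorithm of [1]. Secs. V and VI give the lower and upper bounds for general protocols. Sec. VII concludes.

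**Notation:** $\|\cdot\|$ is the Euclidean norm, and $0^0=1$. The letters $c,C$ denote positive constants that may depend on $L,G,\Delta,\sigma,\beta,a$ and the network, but not on the dimension or the horizon. $H$ is the Huber function, with $H(0)=0$ and $H'(t)=\max\{-1,\min\{t,1\}\}$. We fix a $C^2$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and satisfies $0\le\psi'\le3$.

## II. Problem Formulation

A network of $m\ge2$ agents seeks a stationary point of $f=\frac1m\sum_i f_i$ on $\mathbb R^d$. Fix $L,G,\Delta,\sigma,\beta>0$ and $a\in[0,1]$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$. The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$. Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 2.** The weights $w_{ij}=w_{ji}\ge0$ define a connected graph. The smallest nonzero and the largest eigenvalues of its Laplacian $L_w$ are $\rho$ and $\Lambda$.

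**Assumption 3.** Each call to the quantizer uses fresh randomness, and
$$\mathbb E\,\mathcal Q(x)=x,\qquad \mathbb E\|\mathcal Q(x)-x\|^2\le\beta\|x\|^{2a}.$$

An *instance* is a choice of dimension, objectives, gradient noise and quantizer that satisfies Assumptions 1 and 3.

The algorithm of [1] starts from $x_i^0=0$ and sets
$$x_i^{k+1}=x_i^k+\epsilon_k\sum_j w_{ij}\big(\mathcal Q(x_j^k)-\mathcal Q(x_i^k)\big)-\alpha_k g_i^k,\qquad \alpha_k=\epsilon_k\lambda_k. \tag{1}$$
Here $g_i^k$ is a stochastic gradient of $f_i$ at $x_i^k$, and each state is quantized once per iteration. A *schedule* is a deterministic choice of positive $\epsilon_k,\lambda_k$. Put $\bar x^k=\frac1m\sum_i x_i^k$ and $\tau_t=\sum_{k<t}\alpha_k$. As in [1], accuracy is measured by
$$\mathcal E_T=\frac1{\tau_T}\sum_{k<T}\alpha_k\,\mathbb E\|\nabla f(\bar x^k)\|^2 .$$
Theorem 1 of [1] states that $\mathcal E_T\to0$ for $a=1$ whenever
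$$\sum_k\epsilon_k\lambda_k=\infty,\qquad \sum_k\epsilon_k^2<\infty,\qquad\sum_k\epsilon_k\lambda_k^2<\infty. \tag{2}$$

We also consider a much larger class of methods.

**Definition 1.** In round $k=1,2,\dots$ of a *state-sharing protocol*, agent $i$ first makes local queries. A query at any point $x$ returns $f_i(x)$, a stochastic gradient, and the law of $\mathcal Q(x)$. The number of queries is bounded by a polynomial in $d$, which may depend on $k$. The agent then selects a state $x_i^k$, and one sample $\mathcal Q(x_i^k)$ is delivered to it and to its neighbors. All choices are measurable functions of the agent's own observations and a shared random seed.

This class allows momentum, dual variables, local steps and nonlinear decoding. Accuracy is measured at the states that are transmitted.

## III. Convergence Analysis of the Quantized Algorithm

The iterates of (1) need not stay bounded, so we control their growth together with the error. Define $\Gamma^2=G^2+\sigma^2$, $\bar h^k=\frac1m\sum_i\nabla f_i(x_i^k)$, and
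$$e_k=\frac1m\sum_i\mathbb E\|x_i^k-\bar x^k\|^2,\qquad U_t=\sum_{k<t}\alpha_k\,\mathbb E\big[\|\nabla f(\bar x^k)\|^2+\|\bar h^k\|^2\big].$$

**Lemma 1.** Under Assumptions 1–3,
$$U_t\le2\Delta+\sum_{k<t}\alpha_k\min\{L^2e_k,4G^2\}+L\Gamma^2\sum_{k<t}\alpha_k^2, \tag{3}$$
$$\mathbb E\|\bar x^t\|^2\le2\tau_tU_t+2\sigma^2\sum_{k<t}\alpha_k^2. \tag{4}$$
If $\epsilon_k\Lambda\le1$, then also
$$e_{k+1}\le(1-\rho\epsilon_k)e_k+\frac{\Gamma^2}{\rho}\epsilon_k\lambda_k^2+\beta\Lambda^2\epsilon_k^2\big(e_k+\mathbb E\|\bar x^k\|^2\big)^a. \tag{5}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1–3, there are constants $c_0,k_0$ for which the following hold with $\epsilon_k=c_0\eta_k^{1+a}$.

(i) If $\eta_k=T^{-2/(5+2a)}$ and $\lambda_k=\sqrt{\eta_k}$, then $\mathcal E_T\le CT^{-2/(5+2a)}$.

(ii) If $\eta_k=(k+k_0)^{-2/(5+2a)}$ and $\lambda_k=\sqrt{\eta_k}/\ln^2(k+k_0)$, then $\mathcal E_T\le CT^{-2/(5+2a)}\ln^2T$ for every $T\ge2$.

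In both cases $e_k\le C\eta_k$ for $k\le T$.

*Proof.* Put $C_1=2\Gamma^2/\rho^2+2$, $C_2=2\Delta+C_1L^2+L\Gamma^2$, $C_3=C_1+2C_2+2\sigma^2$, and
$$c_0=\min\{1,\ 1/\Lambda,\ 1/L,\ \rho/(\beta\Lambda^2C_3)\}.$$
Both schedules satisfy
$$\lambda_k^2\le\eta_k\le1,\qquad\sum_{k<T}\alpha_k\eta_k\le1,\qquad(1-\rho\epsilon_k/2)\,\eta_k\le\eta_{k+1}\le\eta_k .$$
In (i), this holds because $\alpha_k\eta_k=c_0/T$. In (ii), it holds for large $k_0$, because $\alpha_k\eta_k=c_0/((k+k_0)\ln^2(k+k_0))$ and $(k+k_0)\epsilon_k\ge c_0k_0^{3/7}$. It follows that $\tau_t\le1/\eta_t$ for $t\le T$, and that $\sum_{k<T}\alpha_k^2\le1$.

We show $e_t\le C_1\eta_t$ by induction, starting from $e_0=0$. If it holds up to $t$, then (3) gives $U_t\le C_2$, and (4) gives $e_t+\mathbb E\|\bar x^t\|^2\le C_3/\eta_t$. The last term of (5) is then at most $\rho\epsilon_t\eta_t$. Hence
$$e_{t+1}\le(1-\rho\epsilon_t)C_1\eta_t+\tfrac12\rho\epsilon_tC_1\eta_t\le C_1\eta_{t+1}.$$
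Therefore $\mathcal E_T\le C_2/\tau_T\le C_2/(T\alpha_{T-1})$, which gives both rates. ∎

**Remark 1.** Lemma 2 of [1] asserts that the iterates are bounded in mean square under (2). For a counterexample, take $d=1$, exact gradients, $\mathcal Q(x)=x$, and
$$f_i(x)=\frac{x+2}{1+(x+2)^2}\quad\text{for all }i.$$
The minimum is attained at $-3$, but $f'<0$ on $[0,\infty)$. The iterates increase, and $\sum\alpha_k=\infty$ rules out a finite limit.

The convergence theorem of [1] is nevertheless true.

**Proposition 1.** Under Assumptions 1–3 with $a=1$, conditions (2) imply $U_T/\tau_T\to0$.

*Proof.* We have $\mathbb E\|\bar x^k\|^2\le\Gamma^2\tau_k^2$. For large $k$, both $\epsilon_k\Lambda\le1$ and $\beta\Lambda^2\epsilon_k\le\rho/2$. Summing (5) gives
$$\sum_{k<T}\epsilon_ke_k=O\Big(1+\sum_{k<T}\epsilon_k^2\tau_k^2\Big)=o(\tau_T^2),$$
where the last step is dominated convergence. Since $\min\{L^2e_k,4G^2\}\le2GL\sqrt{e_k}$, the first sum in (3) is at most
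$$2GL\Big(\sum_k\epsilon_k\lambda_k^2\Big)^{1/2}\Big(\sum_{k<T}\epsilon_ke_k\Big)^{1/2}=o(\tau_T).$$
The second sum in (3) is bounded, by (2). ∎

## IV. Lower Bound over Stepsize Schedules

We now construct a hard instance for two agents. Its smoothness, gradient bound, initial gap and gradient variance are bounded by absolute constants.

Multiplying the objectives and the gradient noise by a small constant $c\le\min\{1,L\}$ makes the instance satisfy Assumption 1. This has the same effect on the iterates as replacing $\alpha_k$ by $c\alpha_k$, and it multiplies squared gradients by $c^2$. For schedules with $\alpha_k\le1/L$, it therefore suffices to treat the unscaled instance with $\alpha_k\le1$. By rescaling $\epsilon_k$ with $\alpha_k$ fixed, we may also take $w_{12}=\frac12$.

Fix $T$ and $0<\theta\le\frac16$. Put $\tau=\tau_T$ and $\bar\tau=\max\{\tau,1\}$. Let $A$ have slope $-\bar\tau^{-1/2}$ for $s\le\sqrt{\bar\tau}$ and slope $0$ for $s\ge\sqrt{\bar\tau}+1$, with $A'$ linear in between. Fix a compactly supported $C^2$ function $\omega$ with $\omega(t)=t$ on $[0,1]$. For $x=(s,u,y,v)\in\mathbb R^4$, define
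$$f_i(x)=A(s)+(-1)^iu+H(y)-\theta^2\psi(|u|/\theta)\,\omega(y/\theta)+H(v). \tag{6}$$
The gradient noise adds an independent symmetric $\pm\frac14$ to the $v$-component. The quantizer adds an independent $N(0,\beta|s|^{2a})$ variable to the $u$-component and leaves the others unchanged.

The coordinate $s$ carries the agents away from the origin, and $u$ pulls them apart. The coordinate $y$ converts their disagreement into a gradient at $\bar x$, and $v$ penalizes large gradient steps.

**Lemma 2.** On this instance the following hold.

(a) Both agents have $s^k=\tau_k/\sqrt{\bar\tau}$ for $k\le T$, and $\mathcal E_T\ge1/\bar\tau$.

(b) We have $u_1^k=-u_2^k=z^k$, where
$$z^{k+1}=(1-\epsilon_k)z^k+\alpha_kb_k+\epsilon_k\nu_k\xi_k. \tag{7}$$
Here $b_k\in[\frac12,\frac32]$, $\nu_k^2=\beta(s^k)^{2a}/2$, and $\xi_k$ is standard normal and independent of the past.

(c) Call $k<T$ *good* if $\alpha_k\le\theta$ and $P(|z^k|>\theta)\le\frac1{10}$. If $\mathcal E_T\le\kappa^2\theta^2$ with $0<\kappa\le1$, then the sum of $\alpha_k$ over the indices that are not good is at most $212\kappa\tau$.

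*Proof.* See Appendix C. ∎

**Theorem 2.** For two agents, every $T\ge1$ and every schedule with $\alpha_k\le1/L$, there is an instance in dimension four on which (1) has
$$\mathcal E_T\ge c\,T^{-2/(5+2a)}.$$
The constant does not depend on the schedule. Neither monotonicity nor an upper bound on $\epsilon_k$ is assumed.

*Proof.* Take $\theta=\min\{\frac16,(\beta/T)^{1/(5+2a)}\}$ and $\kappa=10^{-4}$ in (6). Suppose for contradiction that $\mathcal E_T\le\kappa^2\theta^2$. Lemma 2(a) gives $\tau\ge(\kappa\theta)^{-2}$.

*Step I: two nearby good indices.* For $t\in[0,\tau)$, let $k(t)$ be the index with $\tau_{k(t)}\le t<\tau_{k(t)+1}$. Draw $Y$ uniformly from $[\tau/2,3\tau/4]$, and put $p=k(Y)$ and $q=k(Y+7\theta)$.

By Lemma 2(c), each of $p,q$ fails to be good with probability at most $848\kappa<\frac14$. Also,
$$\mathbb E(q-p)=\sum_{k=1}^{T}P(Y<\tau_k\le Y+7\theta)\le28T\theta/\tau .$$
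By Markov's inequality, some value of $Y$ gives good indices $p,q$ with
$$n:=q-p\le56T\theta/\tau. \tag{8}$$
Fix this pair. Since $\alpha_p,\alpha_q\le\theta$, we have $\tau_p\ge\tau/4$ and $6\theta\le\tau_q-\tau_p\le8\theta$. In particular, $\nu_k^2\ge\nu^2:=\beta\tau^a/32$ for $p\le k<q$.

*Step II: cancelling the drift takes many iterations.* Let $\Phi_k=\prod_{j=k}^{q-1}(1-\epsilon_j)$, with $\Phi_q=1$. By (7),
$$z^q=\Phi_pz^p+\sum_{k=p}^{q-1}\Phi_{k+1}\alpha_kb_k+Z,\qquad Z=\sum_{k=p}^{q-1}\Phi_{k+1}\epsilon_k\nu_k\xi_k .$$
The variable $Z$ is a centered Gaussian independent of $z^p$. Let $V$ be its standard deviation. Since $\Phi_{k+1}-\Phi_k=\epsilon_k\Phi_{k+1}$, the Cauchy–Schwarz inequality gives
$$|\Phi_k-1|\le\sqrt n\,V/\nu\qquad(p\le k\le q).$$
Moreover, $\sum_{k=p}^{q-1}\alpha_kb_k\in[3\theta,12\theta]$. On the event $|z^p|\le\theta$, it follows that
$$z^q\ge2\theta+Z-13\theta\sqrt n\,V/\nu .$$
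If $26\theta\sqrt n\le\nu$, then $P(z^q>\theta)\ge0.9\,P(Z\ge V/2)>0.27$, which is impossible because $q$ is good. Hence $n>\nu^2/(26\theta)^2$.

Combining this with (8) gives
$$T>\frac{\beta\tau^{1+a}}{56\cdot32\cdot676\,\theta^3}>\beta\theta^{-5-2a}\ge T,$$
a contradiction. ∎

**Remark 2.** Under (2), two applications of Cauchy–Schwarz give $\tau_T=O(T^{1/4})$. Lemma 2(a), whose proof needs no bound on the steps, then shows that the worst-case $\mathcal E_T$ is $\Omega(T^{-1/4})$. Reaching the exponent $2/7$ therefore requires leaving (2). The faster rates stated in Corollary 1 of [1] concern an expression that includes the possibly negative term $2(\mathbb Ef(\bar x^T)-f(0))/\tau_T$, so they are not bounds on $\mathcal E_T$.

## V. Lower Bound for State-Sharing Protocols

We next allow arbitrary update rules and exact gradients. Fix an integer $N\ge2$ and put $\theta=N^{-1/2}$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{D}$, and let $u_1,\dots,u_N\in\mathbb R^D$ be orthonormal.

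*The objectives.* Put $t_0=1$ and $t_j=\langle u_j,y\rangle/\theta$. Define the *links*
$$\ell_j(y)=-\theta^2\psi(t_{j-1})\phi(t_j),\qquad\phi(t)=2\pi+4\arctan t,\qquad 1\le j\le N.$$
Let $B'$ equal $-1$ for $s\le1$, equal $-\theta^{1/3}s^{-2/3}$ for $2\le s\le2/\theta$, and equal $1$ for $s\ge2/\theta+1$. Interpolate $B'$ linearly on the two remaining intervals. Set
$$f_i(s,y)=B(s)+100^2H\Big(\frac{\|y\|}{100}\Big)+2\Big(1-\psi\Big(\frac{\|y\|}{100}\Big)\Big)\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\ell_j(y). \tag{9}$$

Links of the same parity involve disjoint pairs of coordinates, and $N\theta^2=1$. Each sum in (9) therefore has value, gradient and Hessian bounded by absolute constants. Also, $f$ is coercive and $B(0)-\min B\le7$. A fixed multiple of (9) thus satisfies Assumption 1, and we again omit this factor.

*The quantizer.* The *depth* of $x$ is $J(x)=\max\{j\ge0:t_j>\frac12\}$ if $\|y\|\le100$, and $J(x)=0$ otherwise. Let $[\cdot]$ denote rounding to a nearest multiple of $\theta^2$. If $|s|\le3/\theta$ and $\|y\|\le100$, the *anchor* of $x$ is
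$$\hat x=\Big([s],\ \sum_{1\le j<J(x)}[\langle u_j,y\rangle]\,u_j\Big).$$
Otherwise $\hat x=0$. Define
$$p(x)=\frac{\|x-\hat x\|^2}{\|x-\hat x\|^2+\beta\|x\|^{2a}},\qquad
\mathcal Q(x)=\begin{cases}\hat x+(x-\hat x)/p(x)&\text{with probability }p(x),\\ \hat x&\text{otherwise,}\end{cases} \tag{10}$$
with $p(x)=0$ when $x=\hat x$. This quantizer is unbiased, and its variance is at most $\beta\|x\|^{2a}$. We call the first outcome in (10) a *leak*.

The next lemma says that leaks are unlikely at accurate states.

**Lemma 3.** If $J(x)<N$, then $\|\nabla f(x)\|\ge\theta$. Moreover, for $\gamma\in\{0,a\}$,
$$p(x)\le C\theta^{-\gamma}\|\nabla f(x)\|^{2+3\gamma}.$$

*Proof.* See Appendix D. ∎

The agents may encode information in their anchors, but in high dimension this does not let them advance.

**Lemma 4.** Fix a two-agent protocol, $N$ and $T$. Draw $(u_1,\dots,u_N)$ uniformly among orthonormal frames, and let $n_k$ be the number of rounds before $k$ that contain a leak. If $D$ is large enough, then with probability at least $0.95$,
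$$J(x_i^k)\le n_k+1\qquad\text{for } i=1,2\text{ and all }k\le T.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** Let $\gamma\in\{0,a\}$ and $q=2+3\gamma$. For every two-agent state-sharing protocol and every $T\ge1$, there is an instance of sufficiently high dimension, with exact gradients, on which
$$\frac1T\sum_{k=1}^T\sum_{i=1}^2\|\nabla f(x_i^k)\|^q\ge c\,T^{-q/(4+2\gamma)} \tag{11}$$
with probability at least $0.9$. The constant does not depend on the protocol.

*Proof.* Take $N=\lceil T^{1/(2+\gamma)}\rceil+1$ and a random frame. Then $\theta$ is within a constant factor of $T^{-1/(4+2\gamma)}$.

Let $S_k=\sum_{l\le k}\sum_ip(x_i^l)$. Call a leak in round $k\le T$ *early* if $S_k\le(N-1)/20$. Since $S_k$ is determined before the messages of round $k$ are drawn, the expected number of early leaks is at most $(N-1)/20$. So, with probability at least $0.9$, there are fewer than $N-1$ early leaks and the conclusion of Lemma 4 holds. On this event there are two cases.

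**Case 1:** fewer than $N-1$ leaks occur in rounds $1,\dots,T$. Every state then has depth less than $N$. By Lemma 3, the double sum in (11) is at least $T\theta^q$.

**Case 2:** the $(N-1)$th leak occurs in a round $k^*\le T$. Then $S_{k^*}>(N-1)/20$, and every state up to round $k^*$ has depth less than $N$. By Lemma 3, the double sum is at least
$$C^{-1}\theta^\gamma S_{k^*}\ge c\,\theta^{\gamma-2}=c\,\theta^{-4-2\gamma}\theta^q,$$
which is at least a constant times $T\theta^q$.

Both cases give (11). By averaging, some fixed frame gives the stated probability. ∎

**Corollary 1.** Let $(\eta_k)$ be a sequence that does not depend on the instance or its dimension. Suppose that on every instance a two-agent state-sharing protocol satisfies, with probability at least $\frac12$,
$$\|\nabla f(x_i^k)\|^2\le\eta_k\quad\text{for all }i,k.$$
Then $\eta_k$ is not $o(k^{-1/(2+a)})$.

*Proof.* Take $\gamma=a$, so that $q/(4+2a)\le\frac56$. If $\eta_k=o(k^{-1/(2+a)})$, then $\frac1T\sum_{k\le T}\eta_k^{q/2}=o(T^{-q/(4+2a)})$. This contradicts (11) for large $T$. ∎

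## VI. A Protocol That Attains the Bound

On a complete graph all agents see the same messages, so they can maintain common variables. The following protocol keeps every state near the last point certified to have a small gradient, and searches elsewhere. Its purpose is to show that Corollary 1 is tight. It does not hide gradients.

---

**Algorithm 1: Signaling around a certified point**

The common variables are a search point $y=0$, a certified point $b=0$, a tolerance $\theta=G$, and estimates $h_1=\dots=h_m=0$. In epoch $l=1,2,\dots$, each estimate uses Lemma 5 of Appendix A with failure probability $\delta/(4ml^2)$.

1. Agent $i$ holds its state at $b$ and draws one stochastic gradient at $y$ per round. It computes $\hat g_i$ within $\theta/16$ of $\nabla f_i(y)$.
2. Agent $i$ holds its state at $b+(\hat g_i-h_i)/L$. From its messages, all agents compute the same estimate $\tilde x_i$ of this state, within $\theta/(16L)$, using the variance bound $\beta(8\Delta/\theta+2G/L)^{2a}$. They set $h_i\leftarrow h_i+L(\tilde x_i-b)$.
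3. Let $h=\frac1m\sum_ih_i$. If $\|h\|\le3\theta/8$, set $b\leftarrow y$ and $\theta\leftarrow\theta/2$. Otherwise set $y\leftarrow y-\frac{\theta}{4L}\frac{h}{\|h\|}$.

---

**Theorem 4.** Under Assumptions 1 and 3, on a complete graph and for $0<\delta<1$, Algorithm 1 satisfies
$$\|\nabla f(x_i^k)\|^2+\|x_i^k-x_j^k\|^2\le C\Big(\frac{\ln(2k/\delta)}{k}\Big)^{1/(2+a)}\quad\text{for all }i,j,k$$
with probability at least $1-\delta$.

*Proof.* Consider the run before any estimate fails. At the start of each epoch,
$$\|\nabla f(b)\|\le\theta,\qquad\|h_i-\nabla f_i(y)\|\le\theta. \tag{12}$$
This holds initially. After step 2 we have $\|h_i-\nabla f_i(y)\|\le\theta/8$. A halving therefore occurs only when $\|\nabla f(y)\|\le\theta/2$, and a move changes $\nabla f_i(y)$ by at most $\theta/4$. Both preserve (12). Consequently every state is within $2\theta/L$ of $b$ and has gradient norm at most $3\theta$.

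A move has length $\theta/(4L)$ and lowers $f(y)$ by at least
$$\frac{\theta}{4L}\cdot\frac\theta4-\frac{\theta^2}{32L}=\frac{\theta^2}{32L}.$$
Its length is thus at most $8/\theta$ times the decrease. Since the tolerance never increases, $\|b\|\le8\Delta/\theta$, which justifies the variance bound in step 2. The probability that any estimate fails is therefore at most $\sum_l\delta/(2l^2)<\delta$.

If epoch $l$ has tolerance $\theta$, then
$$l\le32L\Delta/\theta^2+\log_2(G/\theta)+1\le C\theta^{-2}. \tag{13}$$
Each epoch up to $l$ lasts at most $C\theta^{-2-2a}\ln(2l/\delta)$ rounds. A round $k$ in epoch $l$ has $l\le k$, so $k\le C\theta^{-4-2a}\ln(2k/\delta)$. Solving for $\theta^2$ proves the claim. ∎

**Remark 3.** The exponent $1/(2+a)$ concerns guarantees that hold at every round. If only the time average of the squared gradient is measured, a protocol can sacrifice a few rounds.

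With exact gradients, skip step 1 and use the state $(\nabla f_i(y)-h_i)/\theta$ in step 2. This state has norm at most one, so $O(\ln(2T/\delta))$ rounds determine $\nabla f_i(y)$ within $\theta/8$. Stop after $\lceil\sqrt T\rceil$ epochs and remain at $b$. By (12), (13) and $\|\nabla f\|\le G$, the time average is $O(T^{-1/2}\ln(2T/\delta))$ with probability at least $1-\delta$. So the case $\gamma=0$ of Theorem 3 is also tight up to a logarithmic factor.

## VII. Conclusions

The table lists the optimal worst-case exponents for the squared gradient. The lower bounds use two agents. The last two rows concern dimension-free guarantees and are attained, up to logarithms, on complete graphs.

| Method and criterion | Bounded variance ($a=0$) | Proportional variance ($a=1$) |
|---|---|---|
| Update (1), $\alpha_k\le1/L$, noisy gradients, $\mathcal E_T$ | $2/5$ | $2/7$ |
| Any state-sharing protocol, bound at every round | $1/2$ | $1/3$ |
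| Any state-sharing protocol, exact gradients, time average | $1/2$ | $1/2$ |

Better stepsizes can therefore raise the exponent of the Wang–Başar algorithm from at most $1/4$ to $2/7$, and no further within the stated class. The exponents for the ternary quantizer itself and for adaptive stepsizes in (1) are not determined here.

## Appendix

### A. Some preliminary results

**Lemma 5** (median of means [15]). Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le V$. For $r>0$ and $0<\delta<1$, some deterministic function of $O((1+V/r^2)\ln(2/\delta))$ independent copies of $X$ is within $r$ of $\mathbb EX$ with probability at least $1-\delta$. The implied constant is absolute.

**Lemma 6** ([16]). If $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|e\|\le1$ and $0<t\le\frac12$, then $P(\langle u,e\rangle>t)\le\exp(-nt^2/2)$.

### B. Proof of Lemma 1

Since the weights are symmetric, $\bar x^{k+1}=\bar x^k-\frac{\alpha_k}{m}\sum_ig_i^k$. Smoothness gives
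$$\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)-\alpha_k\mathbb E\langle\nabla f(\bar x^k),\bar h^k\rangle+\tfrac12L\Gamma^2\alpha_k^2 .$$
Apply $2\langle X,Y\rangle=\|X\|^2+\|Y\|^2-\|X-Y\|^2$ and $\mathbb E\|\nabla f(\bar x^k)-\bar h^k\|^2\le\min\{L^2e_k,4G^2\}$. Summing over $k$ gives (3).

The vector $-\bar x^t$ equals $\sum_{k<t}\alpha_k\bar h^k$ plus a martingale with second moment at most $\sigma^2\sum_{k<t}\alpha_k^2$. By Cauchy–Schwarz, the first part has second moment at most $\tau_tU_t$. This gives (4).

Let $\tilde x^k$ and $\tilde g^k$ be the stacked deviations of the states and gradients from their network averages. Let $V^k$ be the stacked quantization errors. Then
$$\tilde x^{k+1}=(I-\epsilon_kL_w\otimes I_d)\tilde x^k-\alpha_k\tilde g^k-\epsilon_k(L_w\otimes I_d)V^k .$$
By convexity, the first two terms together have squared norm at most
$$\big((1-\rho\epsilon_k)\|\tilde x^k\|+\epsilon_k\lambda_k\|\tilde g^k\|\big)^2\le(1-\rho\epsilon_k)\|\tilde x^k\|^2+\frac{\epsilon_k\lambda_k^2}{\rho}\|\tilde g^k\|^2 .$$
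The last term has conditional mean zero given the first two. By Jensen's inequality, $\frac1m\mathbb E\|V^k\|^2\le\beta(e_k+\mathbb E\|\bar x^k\|^2)^a$. This gives (5). ∎

### C. Proof of Lemma 2

(a) The coordinate $s$ is noiseless, is the same for both agents, and stays where $A'=-\bar\tau^{-1/2}$.

(b) Suppose $u_1^k=-u_2^k=z^k$ and $y_1^k=y_2^k=y^k\in[0,\theta]$. Since $\psi(|u|/\theta)$ is even in $u$, the agents have opposite $u$-gradients and equal $y$-gradients. Their coupling terms are also opposite. This gives (7), with $|b_k-1|\le3\theta\le\frac12$, and
$$y^{k+1}=(1-\alpha_k)y^k+\alpha_k\theta\psi(|z^k|/\theta)\in[0,\theta]. \tag{14}$$
The claim follows by induction.

(c) Let $K$ be an independent random index with $P(K=k)=\alpha_k/\tau$. By (a), $\tau\ge(\kappa\theta)^{-2}$.

Since $\partial_yf(\bar x^k)=y^k$, we have $\mathbb Ey^K\le\sqrt{\mathcal E_T}\le\kappa\theta$. Summing (14) gives
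$$\theta\,P(|z^K|>\theta)\le\mathbb Ey^K+\mathbb Ey^T/\tau\le2\kappa\theta .$$
By Markov's inequality, the indices with $P(|z^k|>\theta)>\frac1{10}$ have probability at most $20\kappa$ under $K$.

Next, $\bar v^{k+1}=\bar v^k-\alpha_k(r_k+\zeta_k)$, where $r_k=\frac12(H'(v_1^k)+H'(v_2^k))$. The noise $\zeta_k$ is centered, has variance $\frac1{32}$, and satisfies $|\zeta_k|\le\frac14$. Because $H'$ is odd, nondecreasing, 1-Lipschitz and bounded by one, $r_k$ lies between $0$ and $H'(\bar v^k)$. Thus $|\bar v^k-\alpha_kr_k|\le|\bar v^k|$. It follows that $\mathbb E(\bar v^T)^2\le\tau$, and so $\mathbb EH(\bar v^T)\le\sqrt\tau$.

When $|\bar v^k|\le\frac12$, the step stays in the region where $H$ is quadratic. Using convexity otherwise,
$$\mathbb EH(\bar v^{k+1})-\mathbb EH(\bar v^k)\ge-\alpha_k\mathbb E[H'(\bar v^k)^2]+\frac{\alpha_k^2}{64}P\big(|\bar v^k|\le\tfrac12\big)\ge\frac{\alpha_k^2}{64}-2\alpha_k\mathbb E[H'(\bar v^k)^2].$$
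The last step uses $P(|\bar v^k|>\frac12)\le4\mathbb E[H'(\bar v^k)^2]$. Since $H'(\bar v^k)=\partial_vf(\bar x^k)$, summing gives
$$\mathbb E\alpha_K\le64(\tau^{-1/2}+2\mathcal E_T)\le192\kappa\theta .$$
Hence $P(\alpha_K>\theta)\le192\kappa$. Adding the two probabilities proves (c). ∎

### D. Proof of Lemma 3

Put $\mu=\|\nabla f(x)\|$. Both claims are immediate if $\mu\ge1$, so assume $\mu<1$.

Let $\ell=\sum_j\ell_j\le0$. Then
$$\langle u_j,\nabla\ell\rangle=-\theta\big(\psi(t_{j-1})\phi'(t_j)+\psi'(t_j)\phi(t_{j+1})\big), \tag{15}$$
where the second term is absent for $j=N$. Each component has magnitude at most $(4+12\pi)\theta\le42\theta$, so $\|\nabla\ell\|\le42$.

Differentiating the cutoff in (9) contributes a nonnegative multiple of $y$ to $\nabla_yf$, as does the Huber term. If $\|y\|>50$, this gives $\mu\ge50-42>1$. Hence $\|y\|\le50$ and $\nabla_yf=y+\nabla\ell$. Also, $|B'(s)|<1$ forces $1<s<3/\theta$.

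Since $J(x)<N$, there is a least $j\ge1$ with $t_j<1$. For this $j$ we have $\psi(t_{j-1})=1$, so
$$\langle u_j,\nabla_yf\rangle\le\theta\Big(t_j-\frac4{1+t_j^2}\Big)\le-\theta .$$
This proves $\mu\ge\theta$.

Let $\Pi$ project onto the orthogonal complement of $\{u_j:j<J(x)\}$. The components (15) vanish for $j\ge J(x)+2$, so $\|\Pi\nabla\ell\|\le60\theta$ and $\|\Pi y\|\le\mu+60\theta$. The rounding in the anchor adds an error of at most $\theta^2\sqrt N=\theta$. Therefore $\|x-\hat x\|\le62\mu$.

Finally, $s\ge\frac12\theta^{1/2}\mu^{-3/2}$. For $2\le s\le2/\theta$, this follows from $|B'(s)|\le\mu$. For $s>2/\theta$, it follows from $\mu\ge\theta$. For $1<s<2$, it follows from $\mu\ge|B'(2)|$. Since $s>1$ and $\gamma\le a$,
$$p(x)\le\frac{(62\mu)^2}{\beta s^{2\gamma}}\le C\theta^{-\gamma}\mu^{2+3\gamma}.\qquad∎$$

### E. Proof of Lemma 4

Fix the shared seed. The coefficients of an anchor, along the $s$-axis and $u_1,\dots,u_N$, range over a finite set whose size $M$ depends only on $N$.

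A *script* lists a leak bit and a coefficient vector for each agent and each round $k\le T$. Its bits determine the numbers $n_k$. We require its coefficient vectors in round $k$ to vanish on $u_j$ for $j>n_k$. There are at most $(2M)^{2T}$ scripts, a number independent of $D$.

Given a script, let $n_{i,k}$ be the member of $\{n_k,n_k+1\}$ with the same parity as $i$. It is nondecreasing in $k$, and agent $i$ does not hold link $n_{i,k}+1$.

**Step I: simulated runs.** For each script, simulate the protocol as follows. Answer the queries of agent $i$ in round $k$ as though $u_j=0$ for $j>n_{i,k}$. Form each message by (10), taking the anchor and the leak bit from the script. If the state equals the anchor, send the anchor.

By induction, every point chosen by agent $i$ in round $k$ is a function of $\{u_j:j\le n_{i,k}\}$. Indeed, its query answers have this property by construction. A message without a leak depends only on $\{u_j:j\le n_k\}$. A leak depends only on $\{u_j:j\le n_k+1\}$, and in that case $n_k+1=n_{k+1}\le n_{i,k+1}$ for both agents.

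**Step II: a union bound.** Consider a simulated point $(s,y)$ chosen by agent $i$ in round $k$, and condition on $\{u_j:j\le n_{i,k}\}$. Each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $D-N$. If $\|y\|\le100$, Lemma 6 gives
$$P\big(t_j>\tfrac12\big)\le\exp\big(-(D-N)\theta^2/80000\big).$$
The total number of scripts, points and indices is bounded by a polynomial in $D$. So, for large $D$ and with probability at least $0.95$, every such point in every simulated run has depth at most $n_{i,k}$.

**Step III: the true run.** At a point of depth at most $n_{i,k}$, the true and simulated answers agree. If $\|y\|>100$, neither depends on the frame. Otherwise, the links numbered $n_{i,k}+2$ and higher vanish together with their gradients. Link $n_{i,k}+1$ belongs to the other agent, and the depth and the anchor are the same in both computations.

The anchor of such a point involves only vectors $u_j$ with $j<n_{i,k}\le n_k+1$, so it is a valid script entry. On the event of Step II, induction over queries and rounds now shows that the true run coincides with the simulation of some script, whichever leaks occur. Hence $J(x_i^k)\le n_{i,k}\le n_k+1$. ∎

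## References

[1] Y. Wang and T. Başar, "Quantization enabled privacy protection in decentralized stochastic optimization," *IEEE Trans. Autom. Control*, 2023 (arXiv version, August 2022).

[2] A. Koloskova, T. Lin, S. U. Stich, and M. Jaggi, "Decentralized deep learning with arbitrary communication compression," *ICLR*, 2020.

[3] H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi, "BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression," *NeurIPS*, 2022.

[4] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[5] W. Huo, X. Chen, K. Ding, S. Dey, and L. Shi, "Compression-based privacy preservation for distributed Nash equilibrium seeking in aggregative games," arXiv:2405.03106, 2024.

[6] A. Reisizadeh, H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Robust and communication-efficient collaborative learning," *NeurIPS*, 2019.

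[7] H. Reisizadeh, B. Touri, and S. Mohajer, "DIMIX: Diminishing mixing for sloppy agents," *SIAM J. Optim.*, 2023.

[8] N. Michelusi, "Decentralized gradient descent: Bottleneck regimes and budget complexity," arXiv:2607.12172, 2026.

[9] S. Zhang, N. Xiao, and X. Liu, "Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization," arXiv:2607.01755, 2026.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

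[14] A. Fazla et al., "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," preprint, 2026.

[15] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
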